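# A Nearly Linear Time Algorithm for Complex Chebyshev Approximation on General Plane Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for minimax polynomial approximation, of any degree, on an arbitrary set of $N$ complex points with $b$-bit coordinates. It comes within a factor $1+\varepsilon$ of the least error in $N(b+\log(1/\varepsilon))^{O(1)}$ operations of exact real arithmetic. For a fixed analytic function on a fixed piecewise analytic curve, degree $n$ and absolute tolerance $\varepsilon$ cost $n\log^{O(1)}(n/\varepsilon)$ operations. Weights of bounded range are allowed, as are prescribed poles lying in a few discs separated from the set.

## 1. Introduction

How much work is needed to compute a best uniform polynomial approximation on a set in the complex plane? The question arises in

1. the approximation of analytic functions and conformal maps,
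2. the construction of polynomial iterations for matrices,
3. the design of filters and antennas, and
4. the numerical study of Chebyshev polynomials [13].

Tang [23] extended the Remez algorithm to this setting and established quadratic convergence for nondegenerate problems. That result concerns the dependence on the accuracy. The dependence on the degree $n$ is cubic, since each sweep of $n+1$ exchanges costs about as much as a matrix inversion. Moreover, most of Tang's test problems were degenerate. On a set of $N$ points, any method that forms the matrix of the problem needs at least $Nn$ operations.

We show that a number of operations nearly linear in $N$ suffices, whatever the degree and the shape of the set, provided the coordinates have polylogarithmically many bits. No uniqueness or nondegeneracy is assumed. We know of no earlier bound of this kind for Chebyshev approximation on general plane sets.

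The geometry presents two difficulties. First, a general set has no known good interpolation nodes. We compute such nodes in nearly linear time by making many exchanges at once. Second, the set may be two-dimensional, and a plane mesh with $N$ cells may need separators of size $\sqrt N$. We prove by potential theory that a mesh adapted to the influential nodes has polylogarithmic treewidth. The approximation problem then becomes a convex program to which the approach of Dong, Lee and Ye [5] applies.

Sections 2 and 3 state the problem and the algorithm. Sections 4 and 5 resolve the two geometric difficulties, and Sections 6 and 7 complete the operation count. Section 8 extends the result to curves. In Section 9 we compare with earlier work and describe the limitations of the result. Applications follow in Section 10.

## 2. Formulation

Let $Z\subset\mathbb C$ consist of $N$ points, and let $1\le n<N$. Let $f$ and $w$ be complex functions on $Z$, and let $q$ be a monic polynomial of degree less than $n$, given by its zeros. Put
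$$\mathcal R=\{p/q:\deg p<n\},$$
and write $\|\cdot\|$ for the maximum norm on $Z$.

**Problem P.** Given $0<\varepsilon<1/2$, find $R\in\mathcal R$ such that
$$\|f-wR\|\le(1+\varepsilon)h^*,\qquad h^*=\min_{R\in\mathcal R}\|f-wR\|.$$

Our assumptions involve integers $b\ge2$ and $J\ge0$.

*Resolution.* The real and imaginary parts of the points of $Z$ are integers in $[0,2^b)$. In particular, $\log N=O(b)$.

*Weight.* We have $2^{-b}\le|w|\le1$.

*Poles.* The zeros of $q$ lie in $J$ discs. Each disc has radius at least 1, and the concentric disc of twice its radius misses $Z$.

For example, ordinary polynomial approximation has $w=q=1$ and $J=0$. Any points given in $b$-bit fixed-point form satisfy the first assumption after an affine change of variable.

An *operation* is an exact real arithmetic operation, a comparison, an evaluation of an elementary function, or a rounding to an $O(b)$-bit integer. The approximant is returned through its values at $n$ points. Its coefficients cost a further $O(n\log^2(2n))$ operations [9, Chapter 10]. The letter $C$ denotes constants, which are absolute except in Sections 8 and 10.

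We also need some graph theory. A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called bags. Each edge must lie in some bag, and the bags containing a given vertex must form a nonempty subtree. The width is the largest bag size minus one, and the *treewidth* is the least possible width. We use three known results.

**(T1)** A planar graph of radius $d$ has treewidth at most $3d+1$ [20].

**(T2)** If a graph on $m$ vertices has treewidth less than $k$, a decomposition of width $O(k^2)$ can be found in time $O(k^7m\log m)$ [8, Theorem 1.1].

**(T3)** A decomposition of width $k$ with $m$ bags can be converted to a rooted binary one of depth $O(\log m)$ and width at most $3k+2$, in time $m(k\log m)^{O(1)}$ [3].

## 3. The Algorithm

In outline, the algorithm is as follows.

*Step 0.* Choose $n$ interpolation nodes in $Z$.

*Step 1.* Build a mesh refined toward those nodes that influence the other points.

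*Step 2.* Represent the approximant by a short series on each cell, so that every constraint becomes local.

*Step 3.* Solve the resulting convex program.

We describe the first three steps here. Step 3 is the subject of Section 6.

**Step 0.** Let $X\subset Z$ have $n$ elements, and put $Y=Z\setminus X$ and $\omega(z)=\prod_{x\in X}(z-x)$. Let $W$ be the positive multiple of $\omega/q$ with $\max_Y|W|=1$. For $\lambda\ge0$, call $X$ *$\lambda$-balanced* if
$$|W'(x)|\ge e^{-\lambda}\qquad(x\in X).$$
Section 4 constructs such a set with $\lambda=O(b^2)$. For $R\in\mathcal R$, Lagrange's formula reads
$$R(z)=W(z)\sum_{x\in X}\frac{c_x}{z-x},\qquad c_x=\frac{R(x)}{W'(x)}.\tag{1}$$
Consequently,
$$\|R\|\le ne^\lambda\max_X|R|.\tag{2}$$

**Step 1.** Fix $\sigma\ge\lambda+b+3$, and call a node $x$ *active* if $|W'(x)|\le e^\sigma$. Let $S$ be the square of side $2^{b+2}$ centered at $z_S=(2^{b-1}-\frac12)(1+i)$. Starting from $S$, split a square $Q$ into four whenever its side exceeds 1 and its concentric triple $3Q$ contains an active node. The unsplit squares are the *leaves*. They have the following properties.

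**(M1)** There are $O(nb)$ leaves. Each active node is the center of a unit leaf. Every point of $Z$ has distance at least $1/2$ from the sides of the leaves.

**(M2)** The sides of two touching leaves differ by a factor of at most 2.

**(M3)** If active nodes exist, each leaf of side $s$ lies in the disc of radius $6s$ about some active node.

For (M1), note that at most $9n$ squares of each size are split and that all corners have half-integer coordinates. For (M2), suppose a leaf $Q$ touched a leaf whose side is at most a quarter of its own. The parent $P$ of the smaller leaf would satisfy $3P\subset3Q$, so $Q$ would have been split. Property (M3) holds because the parent of each leaf was split.

The *cells* are the leaves and the exterior of $S$. The segments separating two cells are the *edges*. Let $\Gamma$ be the planar graph in which two cells are adjacent if they share an edge.

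**Step 2.** The unknowns are a real number $\theta$, the values $R(x)$ for $x\in X$, and $r$ complex coefficients for each cell. On a leaf $Q$ with center $z_Q$, put
$$G_Q(z)=\sum_{j=0}^{r-1}a_{Q,j}(z-z_Q)^j+\sum_{x\in Q\ \text{active}}\frac{c_x}{z-x}.$$
The last sum has at most one term. On the exterior cell put $G_Q(z)=\sum_{j=1}^ra_{Q,j}(z-z_S)^{-j}$. On each edge $e$ between cells $Q$ and $Q'$ we require
$$\frac1{|e|}\int_e|G_Q-G_{Q'}|^2\,|dz|\le\eta^2.\tag{3}$$
Define $\widehat R(x)=R(x)$ for $x\in X$, and $\widehat R(y)=W(y)G_Q(y)$ for $y\in Y\cap Q$.

**Lemma 1.** *Let $B\ge1$ and $0<\delta<1$. One can choose $\sigma$, $r$ and $\log(1/\eta)$, all of size $O(\lambda+b+\log(B/\delta))$, so that the following hold whenever $\max_X|R|\le B$.*

(a) *The conditions (3) imply $\|\widehat R-R\|\le\delta$.*

(b) *Some choice of the coefficients $a_{Q,j}$ satisfies (3).*

*Proof.* Let $g(z)=\sum_{x\text{ active}}c_x/(z-x)$. By (1), $|R-Wg|\le nBe^{-\sigma}$ on $Y$. Choose $\sigma$ to make this at most $\delta/2$.

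The function $G_Q-g$ is holomorphic on the closed cell $Q$, and on the exterior cell it vanishes at infinity. For $y\in Y$, add the Cauchy integrals of these functions over the boundaries of all cells. The contributions of $g$ cancel. If $y$ lies in the leaf $Q_0$, we obtain
$$G_{Q_0}(y)-g(y)=\sum_e\frac{\pm1}{2\pi i}\int_e\frac{G_Q(z)-G_{Q'}(z)}{z-y}\,dz.$$
By (M1) and (3), the right side has modulus at most $2^{Cb}\eta$. Taking $\eta=2^{-Cb-1}\delta$ proves (a).

For (b), expand the regular part of $g$ about $z_Q$, or at infinity, and keep $r$ terms. Each term of $g$ gives a geometric series with ratio at most $2^{-1/2}$ on the cell. Thus $|G_Q-g|\le4ne^\lambda B2^{-r/2}$, which is at most $\eta/2$ for a suitable $r$. ∎

We can now replace Problem P by a local problem.

**Problem L.** Maximize $\theta$ subject to $|\theta|\le1/\delta$, the conditions (3), and
$$|\theta f(z)-w(z)\widehat R(z)|\le1\qquad(z\in Z).\tag{4}$$

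After a normalization of $f$ described in Section 7, the algorithm returns $R/\theta$.

**THEOREM 1.** *Under the three assumptions of Section 2, the algorithm solves Problem P deterministically in*
$$N\,\bigl(b+J+\log(1/\varepsilon)\bigr)^{O(1)}$$
*operations. The implied constants are absolute.*

## 4. Selection of the Nodes

**THEOREM 2.** *Under the resolution and pole assumptions, a $\lambda$-balanced set with $\lambda=O(b^2)$ can be found in $Nb^{O(1)}$ operations.*

Let $\ell(z,z')=\log|z-z'|$ for $z\ne z'$, and let $\ell(z,z)=0$. For a current set $X$ define
$$V(X)=\frac12\sum_{x,x'\in X}\ell(x,x')-\sum_{x\in X}\log|q(x)|,\qquad u(z)=\sum_{x\in X}\ell(z,x)-\log|q(z)|.$$
Then $u=\log|\omega/q|$ on $Y$ and $u=\log|\omega'/q|$ on $X$. Hence $X$ is $\lambda$-balanced exactly when $u(y)-u(x)\le\lambda$ for all $x\in X$ and $y\in Y$. Fast multipoint evaluation gives all values of $u$ in $O(N\log^2N)$ operations [9, Chapter 10].

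For another $n$-point set $X'\subset Z$, put $\nu=1_{X'}-1_X$ and $d(X,X')=|X'\setminus X|$. Then $d$ is a metric, and
$$V(X')-V(X)=\langle u,\nu\rangle-\tfrac12\mathcal E(\nu),\qquad \mathcal E(\nu)=-\sum_{z,z'}\ell(z,z')\nu(z)\nu(z').\tag{5}$$
We charge a price $\tau\ge0$ for each exchange and measure the remaining possible improvement by
$$\Delta_\tau(X)=\max_{X'}\,[V(X')-V(X)-\tau d(X,X')].$$

**4.1. *A Batch of Exchanges.*** For $s=1,2,4,\ldots,2^b$, a *box* of scale $s$ is a square of side $2s$ with corners in $s\mathbb Z^2-(\frac12,\frac12)$. The boxes of each scale form four tilings. Two lattice points whose coordinates differ by at most $s$ lie in a common box of scale $s$.

Suppose that $\nu$ consists of $m_Q$ exchanges inside each box $Q$ of one tiling. Two boxes at most two tiles apart contribute $O(b)m_Qm_{Q'}$ to $\mathcal E(\nu)$. Two boxes $j\ge3$ tiles apart contribute $O(j^{-2})m_Qm_{Q'}$, since each pair of exchanges gives a mixed second difference of the logarithm. There are $8j$ boxes at distance $j$ from a given box, and only $j\le2^b$ matters. Using $2m_Qm_{Q'}\le m_Q^2+m_{Q'}^2$, we get
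$$\tfrac12\mathcal E(\nu)\le\kappa\sum_Qm_Q^2,\qquad \kappa=Cb\ge2.\tag{6}$$

In each box $Q$, list the points $y_1,y_2,\ldots$ of $Y$ by decreasing $u$, and the points $x_1,x_2,\ldots$ of $X$ by increasing $u$. Put $a_i=u(y_i)-u(x_i)-\tau$ as long as both points exist. Let $m_Q$ be the largest $i$ with $a_i\ge2\kappa i$, or zero if there is none. Define
$$g_Q=\sum_{i\le m_Q}a_i\ge2\kappa m_Q^2,\qquad g=\sum_{\text{all boxes}}g_Q.$$

A *round* selects the tiling with the largest sum of $g_Q$. In each of its boxes it replaces $x_i$ by $y_i$ for $i\le m_Q$. This costs $Nb^{O(1)}$ operations. There are $4(b+1)$ tilings, so by (5) and (6) the new set $X'$ satisfies
$$V(X')-V(X)-\tau d(X,X')\ge\frac{g}{8(b+1)}.\tag{7}$$

**4.2. *Comparison with the Best Batch.*** A round achieves a fixed polylogarithmic fraction of the best gain available at a slightly higher price.

**Lemma 2.** $\Delta_{\tau+3\kappa}(X)\le Cb^2g$.

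*Proof.* We first construct, for each box $Q$, numbers $e_Q(z)\ge0$ with sum at most $g_Q$ such that
$$u(y)-u(x)\le\tau+2\kappa(m_Q+1)+e_Q(y)+e_Q(x)\tag{8}$$
for $x\in X\cap Q$ and $y\in Y\cap Q$.

If $m_Q=0$, take $e_Q=0$. Otherwise write $m=m_Q$ and choose
$$\alpha\in[u(y_{m+1}),u(y_m)],\qquad\beta\in[u(x_m),u(x_{m+1})],\qquad 0\le\alpha-\beta-\tau\le2\kappa(m+1).$$
Missing endpoints are read as infinite. The choice is possible because $a_m\ge0$, while $a_{m+1}<2\kappa(m+1)$ if it exists. Then $e_Q(y)=(u(y)-\alpha)_+$ and $e_Q(x)=(\beta-u(x))_+$ have the required properties. Put $e=\sum_Qe_Q$, so that $\sum_ze(z)\le g$.

Let $s_Q$ be the scale of $Q$. Define a density $\rho$ to be zero on the discs of radius $1/4$ about all lattice points, and elsewhere put
$$\rho=8\kappa\sum_Q\frac{m_Q}{s_Q}\,1_{3Q}.$$
Almost every point lies in $O(b)$ of the sets $3Q$. Hence
$$\int\rho^2\le Cb\kappa^2\sum_Qm_Q^2\le Cb^2g.\tag{9}$$
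Let $d_\rho(z,z')$ be the infimum of $\int\rho\,|dz|$ over paths from $z$ to $z'$.

Given $x\in X$ and $y\in Y$, let $D$ be the larger of their two absolute coordinate differences. Take a box $Q$ containing both with $s_Q/2<D\le s_Q$. Any path from $y$ to $x$ has an initial part in $3Q$ whose projection on one axis covers an interval of length $D$ with integer endpoints. The small discs project onto only half of this interval. The path therefore has length at least $s_Q/4$ in $3Q$ outside the discs, and $d_\rho(y,x)\ge2\kappa m_Q$.

It follows from (8) that the function
$$\psi(z)=\max_{y\in Y}\,[u(y)-e(y)-\tau-2\kappa-d_\rho(y,z)]$$
satisfies
$$\psi\ge u-e-\tau-2\kappa\ \text{ on }Y,\qquad\psi\le u+e\ \text{ on }X.\tag{10}$$
It is Lipschitz, with $|\nabla\psi|\le\rho$ almost everywhere. It is constant on each small disc and near infinity.

Now take any $X'$, and write $d=d(X,X')$. Spread each charge of $\nu$ uniformly over the circle of radius $1/4$ about it. The resulting measure $\tilde\nu$ has total mass zero and logarithmic energy $\mathcal E(\nu)+2d\log4$. If $U$ is its logarithmic potential, this energy equals $(2\pi)^{-1}\int|\nabla U|^2$. Green's formula gives
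$$\langle\psi,\nu\rangle=\int\psi\,d\tilde\nu=\frac1{2\pi}\int\nabla\psi\cdot\nabla U\le\frac1{4\pi}\int\rho^2+\frac12\mathcal E(\nu)+d\log4.$$
Combining this with (5), (9) and (10), we find
$$V(X')-V(X)\le Cb^2g+(\tau+2\kappa+\log4)\,d.$$
Since $\kappa\ge\log4$, the lemma follows. ∎

**4.3. *Proof of Theorem 2.*** Starting from $X_0$, perform $T$ rounds with a fixed $\tau$. Adding (7) over the rounds and using the triangle inequality for $d$ shows that their values of $g$ sum to at most $8(b+1)\Delta_\tau(X_0)$.

Keep the set $X$ at which $g$ was smallest. If $T=Cb^3$ with $C$ large enough, Lemma 2 gives
$$\Delta_{\tau+3\kappa}(X)\le\tfrac12\Delta_\tau(X_0).$$
Replace $\tau$ by $\tau+3\kappa$ and repeat.

Initially take $\tau=0$ and any $X$. Since the poles have distance at least 1 from $Z$, we have $\Delta_0(X)=O(n^2b)$. After $O(b)$ repetitions, $\Delta_\tau(X)\le1$ and $\tau=O(b^2)$. Applying this to a single exchange gives
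$$u(y)-u(x)-\log|y-x|\le\tau+1.$$
Thus $X$ is $O(b^2)$-balanced, and $O(b^4)$ rounds were used. ∎

## 5. Width of the Mesh

The nodes may fill a two-dimensional region. The next theorem shows that the active nodes cannot.

**THEOREM 3.** *Under the resolution and pole assumptions, let $X$ be $\lambda$-balanced and let $\sigma\ge\lambda+b+3$. Then $\Gamma$ has diameter and treewidth $O((J+1)\sigma^2)$.*

*Proof.* We may assume that there is an active node, since otherwise $\Gamma$ has two vertices. We construct a potential that is at least 1 everywhere, yet decays exponentially with depth in the mesh.

*The potential.* Put $r_0=1/(8n)$. Let $\mu_x$ be the uniform probability measure on the circle $|z-x|=r_0$, and define
$$v(z)=\log|W(z)|+\sum_{x\in X}\log^+\frac{r_0}{|z-x|}+\lambda+2-\log r_0,$$
extended continuously to the nodes. Away from the poles, $\Delta v=2\pi\sum_x\mu_x$.

The other zeros and the poles of $W$ have distance at least 1 from a node $x$, and there are fewer than $2n$ of them. Therefore
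$$\bigl|v(z)-\log|W'(x)|-\lambda-2\bigr|\le\tfrac12\qquad(|z-x|\le r_0).$$
Thus $v\ge1$ on all these discs, and $v\le2\sigma$ on the discs of active nodes. Outside the discs $v$ is superharmonic, and it tends to $+\infty$ at infinity because $\deg q<n$. By the minimum principle,
$$v\ge1\quad\text{everywhere}.\tag{11}$$

*A Hardy inequality.* Let $s(z)$ be the side of the smallest leaf containing $z$. We claim that every Lipschitz function $F$ of compact support satisfies
$$\int_S\frac{F^2}{s^2}\le Cb^2\int|\nabla F|^2+Cb\sum_{x\text{ active}}\int F^2\,d\mu_x.\tag{12}$$

By (M3), a leaf $Q$ of side $s$ lies in a disc $D$ of radius $6s$ about an active node $x$. Integration along radii and the Cauchy–Schwarz inequality give
$$\Bigl|\operatorname{mean}_{\partial D}F-\int F\,d\mu_x\Bigr|^2\le\frac{\log(6s/r_0)}{2\pi}\int_D|\nabla F|^2.$$
The logarithm is $O(b)$. Poincaré's inequality on $D$ now yields
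$$s^{-2}\int_QF^2\le Cb\int_D|\nabla F|^2+C\int F^2\,d\mu_x.$$
For leaves of one size, the discs $D$ have bounded overlap and each node is used a bounded number of times. Summing over the $O(b)$ sizes proves (12).

*Depth.* Enlarge each of the $J$ pole discs by the factor $3/2$, and *mark* the leaves that meet an enlarged disc. If the original radius is $a$, such a leaf contains a point at distance at least $a/2$ from $Z$. By (M3) its side is at least $a/12$. Hence only $O(J)$ leaves are marked.

Points of unmarked leaves have distance at least $1/2$ from the poles. Comparing each term of $v$ with its value at an active node gives
$$v\le2\sigma+Cnb\quad\text{on unmarked leaves}.\tag{13}$$

For $z\in S$, let $\operatorname{depth}(z)$ be the infimum of $\int|d\zeta|/s(\zeta)$ over paths in $S$ from $z$ to $\partial S$ or to a marked leaf. Let the depth be zero outside $S$. Put
$$A(t)=\int_{\operatorname{depth}>t}\frac{v^2}{s^2}.$$

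*Decay.* For $t\ge0$ and $h>0$, let $\varphi=\min\{1,(\operatorname{depth}-t)_+/h\}$ and $F=\varphi v$. Testing the equation for $\Delta v$ against $\varphi^2v$ gives
$$\int|\nabla F|^2+2\pi\sum_{x\in X}\int\varphi^2v\,d\mu_x=\int v^2|\nabla\varphi|^2\le h^{-2}A(t).$$
Every term on the left is nonnegative. On an active circle, $\varphi^2v\ge F^2/(2\sigma)$. Hence (12) implies
$$A(t+h)\le Cb\sigma h^{-2}A(t).$$

Thus $A$ is halved whenever $t$ increases by $C\sigma$. By (M1) and (13), $A(0)\le e^{C\sigma}$, so $A(t)<1$ for some $t=O(\sigma^2)$. By (11), a leaf lying entirely at depth greater than $t$ would contribute at least 1 to $A(t)$. Every leaf therefore contains a point of depth $O(\sigma^2)$.

By (M2), a path of weighted length less than $1/4$ that starts in a leaf stays in leaves touching it. Touching leaves have distance at most 2 in $\Gamma$. Consequently every cell is within distance $d_0=O(\sigma^2)$ of the exterior cell or a marked leaf.

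A shortest path in $\Gamma$ has at most $2d_0+1$ vertices in each of these $O(J+1)$ balls. This bounds the diameter, and (T1) bounds the treewidth. ∎

## 6. Solution of the Local Problem

The next theorem is a deterministic variant of the results of Dong, Lee and Ye [5] and Gu and Song [12]. The centering potential comes from [4] and [14]. We include a proof, which is short because we allow an arbitrary polynomial dependence on the width.

Call a constraint on a real vector $\xi$ *centered* if it has the form
$$\mathrm{Id}+A(\xi)\succeq0,$$
where $A$ is a real-linear map into the Hermitian matrices of trace zero. Any bound $\|z(\xi)\|_2\le1$ with $z$ real-linear is centered, since it is equivalent to
$$\begin{bmatrix}\mathrm{Id}&z\\z^*&1\end{bmatrix}\succeq0.$$
The *graph* of a system of constraints joins two variables when they occur in a common constraint.

**THEOREM 4.** *Consider $m\ge2$ centered constraints of order at most $k$, whose graph has treewidth less than $k$. Suppose that the first constraint is $|\theta|\le1/\delta$, where $\theta$ is one of the variables and $0<\delta<1/2$. A feasible point maximizing $\theta$ to within $\delta$ can be found in $m(k\log(m/\delta))^{O(1)}$ operations.*

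**6.1. *Following the Path.*** Put $U_i=A_i(\xi)$ and $\phi(U)=-\log\det(\mathrm{Id}+U)$, regarded as a function on traceless Hermitian matrices. The Hessian of $\phi$ at $U$ defines a local norm $\|\cdot\|_U$ and a dual norm $\|\cdot\|_U^*$.

We use the standard facts [17] that $\|\nabla\phi(U)\|_U^*\le\sqrt k$, and that a displacement of local length $a<1$ stays in the domain and changes these norms by factors between $1-a$ and $(1-a)^{-1}$.

We maintain $t>0$ and linear functionals $s_i$ such that $\sum_is_i\circ A_i$ is the functional $t\theta$. Define
$$\mu_i=s_i-\nabla\phi(U_i),\qquad\gamma_i=\|\mu_i\|_{U_i}^*.$$

Suppose all $\gamma_i\le1$, and let $\xi'$ be feasible. The matrix
$$M_i=(\mathrm{Id}+U_i)^{-1/2}(\mathrm{Id}+U_i')(\mathrm{Id}+U_i)^{-1/2}$$
is positive semidefinite, so
$$s_i(U_i'-U_i)\le k-\operatorname{tr}M_i+\|M_i-\mathrm{Id}\|_F\le2k.$$
Hence $\theta'-\theta\le2mk/t$, and it suffices to reach $t\ge2mk/\delta$.

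Fix a small absolute constant $c>0$. Write the first constraint with $A_1=\operatorname{diag}(\delta\theta,-\delta\theta)$. Start with $\xi=0$, $t=c\delta$, $s_1(U)=cU_{11}$, and all other $s_i=0$. Since $\nabla\phi(0)=0$, all $\gamma_i\le c$.

Multiplying $t$ and all $s_i$ by $1+c/(2\sqrt k)$ leaves all $\gamma_i\le2c$. Only $O(\sqrt k\log(mk/\delta))$ such multiplications are needed. It remains to restore $\gamma_i\le c$ after each one in nearly linear time.

**6.2. *Centering.*** Put $\Lambda=4\log(2m)/c$ and $\alpha=c/\Lambda$. We keep approximations $\bar U_i,\bar s_i$ within $\alpha$ of $U_i,s_i$ in the local norms at $\bar U_i$. Bars denote quantities computed from these approximations, and $H_i=\nabla^2\phi(\bar U_i)$. Both $\|\bar\mu_i-\mu_i\|^*$ and $|\bar\gamma_i-\gamma_i|$ are $O(\alpha)$.

If all $\bar\gamma_i<3c/4$, stop, since then all $\gamma_i\le c$. Otherwise put
$$e_i=\exp(\Lambda\bar\gamma_i),\qquad d_i=-e_i\bar\mu_i/\bar\gamma_i\qquad\text{if }\bar\gamma_i\ge c/2,$$
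and put $e_i=0$, $d_i=0$ for the other indices. Let $E=(\sum e_i^2)^{1/2}$ and $\zeta=\alpha/E$.

Choose $\Delta\xi$ to minimize $\sum_i(\|\Delta s_i\|^*)^2$, where
$$\Delta U_i=A_i(\Delta\xi),\qquad\Delta s_i=H_i\Delta U_i+\zeta d_i,\tag{14}$$
and the norms are taken at $\bar U_i$. Add these increments to the current point.

The normal equations say that $\sum_i\Delta s_i\circ A_i=0$. They preserve the required identity for the $s_i$, and they give
$$\sum_i\bigl[\|\Delta U_i\|^2+(\|\Delta s_i\|^*)^2\bigr]=\alpha^2.\tag{15}$$

Write $a_i=\|\Delta U_i\|$, and assume for the moment that all $\gamma_i\le3c$. The new residual is $\mu_i+\zeta d_i$, up to an error of norm $O(\alpha a_i)$. If $e_i>0$, then $\zeta e_i/\bar\gamma_i\le1$, and
$$\|\mu_i+\zeta d_i\|_{U_i}^*\le\gamma_i-\frac{\zeta e_i}{\bar\gamma_i}\bigl(\gamma_i-O(\alpha)\bigr)\le\gamma_i-\frac{\zeta e_i}2.$$
Changing to the norm at the new point costs $O(ca_i)$. For small $c$, therefore,
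$$\gamma_i^{\rm new}\le\gamma_i-\frac{\alpha e_i}{2E}+\frac{a_i}{100}.$$

Let $\Psi=\sum_i\exp(\Lambda\gamma_i)$. The numbers $\exp(\Lambda\gamma_i)$ and $\exp(\Lambda\bar\gamma_i)$ agree to within a factor $1.1$. Also $me^{\Lambda c}\le e^{3\Lambda c/2}\le E^2$, so the vector $(\exp(\Lambda\gamma_i))$ has Euclidean norm at most $2E$. By (15) and the Cauchy–Schwarz inequality,
$$\Psi^{\rm new}-\Psi\le\Lambda\sum_ie^{\Lambda\gamma_i}\Bigl(-\frac{\alpha e_i}{4E}+\frac{a_i}{50}\Bigr)\le-\frac{cE}6\le-\frac{c\,\Psi}{12\sqrt m}.$$

Initially $\Psi\le me^{2\Lambda c}$. The decrease of $\Psi$ therefore preserves the assumption $\gamma_i\le3c$. Since $\Psi\ge1$, centering ends after $T=O(\sqrt m\log m)$ steps.

**6.3. *Postponing the Updates.*** Use (T2) and (T3), and attach each constraint below a bag containing its variables. Where necessary, insert a balanced binary tree of copies of that bag. We obtain a binary tree of depth $D=O(\log(mk))$ whose leaves are the constraints. At each node $v$, only $O(k^2)$ *boundary variables* occur both below $v$ and elsewhere.

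Solve the least-squares problem (14) by elimination up this tree. Given $\zeta$ and the increment $z$ of the boundary variables of $v$, minimize over the remaining variables below $v$. Pseudoinverses make the minimizer linear in $(z,\zeta)$. Store at $v$:

- the minimum value, a quadratic form in $(z,\zeta)$;
- the linear maps giving the increments of the variables eliminated at $v$, and the pairs $(z,\zeta)$ of its children;
- the part $N_v(z,\zeta)$ of the sum (15) belonging to constraints below $v$, also a quadratic form;
- the partial sum of $e_i^2$ and the partial maximum of $\bar\gamma_i$.

These data are obtained from those of the children in $k^{O(1)}$ operations.

Each node also holds a *pending* pair $(z,\zeta)$, initially zero. A centering step merely adds $\alpha/E$ to the pending $\zeta$ at the root. Whenever a pending pair satisfies $N_v>\alpha^2/(D+1)^2$, we *flush* $v$. This means that we update the variables eliminated at $v$, add the induced pairs to those of its children, and clear the pair at $v$. Flushing a leaf updates $\bar U_i$ and $\bar s_i$. At the end of the step, we recompute the stored data at the flushed nodes, from the bottom up.

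A node can be flushed only if all its ancestors were flushed in the same step. Thus stored data change only at nodes with nothing pending, and the exact iterates remain correctly represented. The differences $U_i-\bar U_i$ and $s_i-\bar s_i$ are sums of at most $D+1$ pending contributions. Their norms are at most $\alpha$, as required.

Between two flushes of $v$, the local norms below $v$ do not change. At the second flush, the pending pair represents the sum of the true increments below $v$ since the first. The same holds for the first flush, counting from the start. By the Cauchy–Schwarz inequality and (15), the values of $N_v$ at all flushes of one depth sum to at most $T^2\alpha^2$.

There are therefore at most $T^2(D+1)^3$ flushes in all. When centering stops, we flush the whole tree once. The total cost is $m(k\log m)^{O(1)}$, which proves Theorem 4. ∎

## 7. Nearly Linear Cost

*Proof of Theorem 1.* Choose $X$ by Theorem 2. Let $R_0\in\mathcal R$ interpolate $f/w$ on $X$, and replace $f$ by $f-wR_0$, using fast interpolation and evaluation. If the result is zero, we are done. Otherwise scale it so that $\|f\|=1$. Both changes are undone at the end.

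Now $f$ vanishes on $X$, so a best approximant $R^*$ satisfies $|R^*|\le2^bh^*$ there. By (2),
$$h_0:=(1+2^bne^\lambda)^{-1}\le h^*\le1.$$
Put $\delta=\varepsilon h_0/10$ and $B=2^{b+1}/\delta$, and form Problem L with the parameters of Lemma 1. The conditions (4) at the nodes imply $\max_X|R|\le B$.

Take $\theta=(1-\delta)/h^*$ and $R=\theta R^*$. Then $\|\theta f-wR\|=1-\delta$, and Lemma 1 extends this choice to a feasible point. Solving Problem L to within $\delta$ therefore gives $\theta\ge(1-2\delta)/h^*$. For the computed point, Lemma 1(a) yields
$$\|f-wR/\theta\|\le\frac{1+\delta}{\theta}\le\frac{1+\delta}{1-2\delta}\,h^*\le(1+\varepsilon)h^*.$$

Problem L has $O(N+nb)$ constraints, all centered and of order $O(r)$. The coefficients of (3) are integrals of rational functions over segments. They are available in closed form in $r^{O(1)}$ operations per edge.

Take a tree decomposition of $\Gamma$ as in Theorem 3. Replace each cell $Q$ by the $O(r)$ variables of $G_Q$, and add $\theta$ to every bag. The value at an inactive node occurs only with $\theta$, and receives a bag of its own. The graph of Problem L thus has treewidth $O((J+1)r\sigma^2)$.

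Since $r$ and $\sigma$ are $O(b^2+\log(1/\varepsilon))$, Theorem 4 completes the proof. ∎

## 8. An Extension to Curves

Tang's problem is posed on a curve, where a uniform discretization would introduce a power of $1/\varepsilon$ into the cost. We avoid this by imposing one constraint on each short arc.

Let $K$ be the union of the ranges of finitely many nonconstant, real-analytic, 1-periodic functions $z_j(t)$. An analytic arc $z(s)$, $-1\le s\le1$, is included by putting $s=\cos2\pi t$. Corners and crossings are therefore allowed. An evaluation of $z_j$ counts as one operation. The error of $R$ is now the supremum of $|f_j(t)-w_j(t)R(z_j(t))|$ over $j$ and $t$, and $h^*$ is its least value.

**THEOREM 5.** *Fix the curves $z_j$ and a compact set $\Pi$ disjoint from $K$. Let the zeros of $q$ lie in $\Pi$. Let $f$ and $w$ be piecewise polynomials in $t$, with $M$ pieces in all and degrees at most $d$, such that $|f|\le1$ and $2^{-d}\le|w|\le1$. For $0<\varepsilon<1/2$, an $R\in\mathcal R$ with error at most $h^*+\varepsilon$ can be found in*
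$$C(n+M)\Bigl(d+\log\frac{n+M}{\varepsilon}\Bigr)^{O(1)}$$
*operations. Here $C$ depends only on the curves and on $\Pi$.*

*Proof.* *Sampling.* Let $R=p/q$ with $\deg p\le n$ and $\max_K|R|=1$. On a fixed small neighborhood of $K$, the modulus of $q$ varies by a factor at most $e^{Cn}$. The Bernstein–Walsh inequality [19] then gives $|R|\le e^{Cn}$ there.

Two consequences follow. By the three-lines theorem, $|R(z_j(t))|\le e^{Cn|\operatorname{Im}t|}$ in a fixed strip. By the two-constants theorem and Beurling's estimate for harmonic measure [19],
$$|R(z)|\le\exp\bigl(Cn\operatorname{dist}(z,K)^{1/2}\bigr)$$
near $K$. Thus $|R'|\le Cn^2$ within distance $1/(Cn^2)$ of $K$.

Refine the parameter pieces to $O(n+M)$ intervals $I$ of length at most $1/(Cn)$. Take $k$ Chebyshev points on each interval, and round their images to a square lattice of spacing $2^{-k}$. Let $Z$ be the set of rounded points.

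For a function $v$ on $Z$, let $T_Iv$ be the polynomial in $t$ of degree less than $k$ that takes, at each Chebyshev point, the value of $v$ at the corresponding rounded point. Chebyshev interpolation has Lebesgue constant at most $k$. It has error $O(2^{-k})$ for functions bounded in the Bernstein ellipse of parameter 2. Hence
$$\max_I|T_IR-R\circ z_j|\le Ckn^22^{-k}\max_K|R|.\tag{16}$$

Put $\delta=\varepsilon/10$ and $B=2^{d+2}/\delta$. Take $k$ to be a sufficiently large multiple of $d+\log((n+M)/\varepsilon)$, so that the factor in (16) is at most $\delta/(8kB)$. Then
$$\max_K|R|\le2k\max_Z|R|,\qquad\max_Z|R|\le2\max_K|R|.\tag{17}$$
In particular $|Z|>n$.

In lattice units, the resolution and pole assumptions hold with $b=k+O(1)$ and $J=O(1)$. Perform Steps 0 and 1. By (17), $|W|\le2k$ on $K$. In lattice units we thus have $|W'(x)|\le Ckn^22^{-k}\le1$, so every node is active.

*The constraints.* Use Lemma 1 with accuracy $\delta/(2k)$, and replace (4) by
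$$\max_I|\theta f-w\,T_I\widehat R|\le1\quad\text{for every }I.\tag{18}$$
These conditions imply $\max_X|R|\le B$. Whenever that bound and (3) hold, Lemma 1, (16) and (17) give $|T_I\widehat R-R\circ z_j|\le\delta$ on $I$.

As in Section 7, the choice $\theta=(1-\delta)/\max(h^*,\delta)$ and $R=\theta R^*$ extends to a feasible point. Since $h^*\le1$, the computed approximant has error at most
$$\frac{1+\delta}{1-2\delta}\max(h^*,\delta)\le h^*+\varepsilon.$$

To put (18) in centered form, map $I$ to $[-1,1]$, substitute $(\zeta+\zeta^{-1})/2$, and clear negative powers. The condition becomes $|e(\zeta)|\le1$ on the unit circle, for a polynomial with coefficient vector $\mathbf e$ of length $l=O(k+d)$. As is well known [6], this holds exactly when
$$\begin{bmatrix}\mathrm{Id}+H&\sqrt l\,\mathbf e\\ \sqrt l\,\mathbf e^*&1\end{bmatrix}\succeq0$$
for some Hermitian $H$ each of whose diagonals sums to zero.

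Indeed, sufficiency follows by testing the Schur complement on $(1,\bar\zeta,\ldots,\bar\zeta^{\,l-1})^T$. For necessity, write $1-|e|^2=|a|^2$ by the Fejér–Riesz theorem, and take $\mathrm{Id}+H=l(\mathbf e\mathbf e^*+\mathbf a\mathbf a^*)$. With coordinates for $H$ as new variables, this constraint is centered.

*The width.* Regard the leaves as half-open, consistently with the rounding. A sample and its rounded point then lie in the same leaf. If the arc $z_j(I)$ lies in one leaf, its constraint needs only one new bag, attached to a bag containing that leaf.

Call the other arcs *crossing*. Each period splits into $O(1)$ intervals on which both coordinates of $z_j$ are monotone. On each of these intervals, the parameters mapped into a given leaf form an interval. Hence each leaf meets only $O(1)$ crossing arcs.

For a crossing arc, take the leaves it meets together with all leaves touching them. They form a connected subgraph $\Gamma_I$ of $\Gamma$. By (M2), each leaf belongs to $O(1)$ of these subgraphs. In the decomposition of Section 7, add all variables of the constraint for $I$ to every bag containing a cell of $\Gamma_I$.

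Since $\Gamma_I$ is connected, the result is again a tree decomposition. Its width is $k^{O(1)}$, and Theorem 4 applies. ∎

## 9. Comparison with Other Algorithms

**9.1. *Dense Methods.*** Tang's algorithm [23], Lawson's iteration [7], and the discretization methods of Streit and Nuttall [21] and Glashoff and Roleff [10] solve dense linear systems or least-squares problems. General interior point methods [14], [17] have guarantees logarithmic in $1/\varepsilon$, but they also work with the dense matrix. When $n$ is proportional to $N$, all these methods cost at least a constant times $N^2$. They do accept arbitrary basis functions, whereas our method depends on formula (1).

**9.2. *Structured Methods.*** Meyer, Musco, Musco, Woodruff and Zhou [16] treat Vandermonde regression, including the maximum norm. Their cost is nearly linear in the number of samples but polynomial in the degree and in $1/\varepsilon$.

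Local expansions of Cauchy sums on a quadtree come from the fast multipole method [11]. Related low-rank structure gives fast solvers for Toeplitz systems and for certain Cauchy and Vandermonde systems [15], [18]. Those results concern linear equations. The treewidth algorithms [5], [12] handle inequalities, but require a formulation of small width. Theorems 2 and 3 supply one for general plane sets.

The argument of Section 4 is related in spirit to Tai's multilevel method for obstacle problems [22]. The decay argument of Section 5 is of Agmon type [1]. Its Hardy inequality was suggested by the squared-logarithm bound of Binder and Braverman [2] for the walk on spheres in plane domains.

**9.3. *Limitations.*** Our bounds count exact operations, and we have not carried out a rounding-error analysis. The powers of the logarithms are large, and the algorithm has not been implemented. We therefore make no claim about speed at moderate degrees. The poles are always prescribed, and for curves the constants depend on the geometry.

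## 10. Some Applications

**10.1. *Analytic Functions.*** Fix a function $F$ analytic near a compact domain bounded by finitely many analytic arcs. On $O(1)$ parameter intervals, $F\circ z_j$ is within $\varepsilon$ of its Chebyshev interpolant of degree $O(\log(1/\varepsilon))$.

Theorem 5 and the maximum principle give a polynomial of degree less than $n$ whose error on the domain is within $\varepsilon$ of the best. The cost is $O(n\log^{O(1)}(n/\varepsilon))$ operations and evaluations of $F$. This includes the sectors, ellipses and rectangles of [23], whether or not the problem is degenerate. On a multiply connected domain, one may also prescribe a pole of high order at a fixed point in each hole.

**10.2. *Chebyshev Polynomials.*** For fixed curves as in Section 8, a monic polynomial of degree $n$ whose norm is within a factor $1+\varepsilon$ of the least possible can be found at the same cost.

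To see this, first run the sampling and Step 0 with $q=1$. This gives a polynomial $W$ of exact degree $n$ with $\max_K|W|\le2k$. By (2) and (17), every $p$ of degree less than $n$ satisfies
$$\max_K|W-p|\ge\frac1{2(1+ne^\lambda)}.$$
Now apply Theorem 5 afresh to piecewise Chebyshev interpolants of $W/(4k)$, with both the interpolation error and the tolerance at most $\varepsilon e^{-\lambda}/(Ckn)$. The logarithm of this tolerance is polylogarithmic in $n/\varepsilon$, and the samples of $W$ come from fast multipoint evaluation. Dividing the resulting error polynomial by its leading coefficient gives the required monic polynomial.

**10.3. *Matrix Iterations.*** For a normal matrix with spectrum $Z$ not containing zero, the residual polynomial of least operator norm minimizes $\max_Z|1-zp(z)|$. This is Problem P with $f=1$ and $w$ proportional to $z$. Theorem 1 applies to any such spectrum given in fixed-point form, for every degree $n<N$.

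## 11. Conclusion

In exact arithmetic, best polynomial approximation on an arbitrary finite plane set costs no more than reading the data, up to a factor polynomial in the number of coordinate bits and the number of digits requested. On fixed piecewise analytic curves, the cost for analytic data is nearly linear in the degree. It remains to find a numerically stable version with small logarithmic factors.
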